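\documentclass[conference]{IEEEtran}

\usepackage{braket}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{bbm}

\newcommand{\cD}{{\mathcal D}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\hr}{{\mathcal H}}
\newcommand{\bbC}{{\mathbb C}}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbZ}{{\mathbb Z}}
\newcommand{\bfS}{{\mathbf S}}
\newcommand{\eins}{{\mathbbm 1}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Elementary Proofs for Compound State Merging and
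One-Way Entanglement Distillation from Arbitrarily Varying Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of two coding theorems of Boche and
Jan\ss en. Both concern one-way LOCC protocols with asymptotically vanishing
error, for an arbitrary set of states of a finite-dimensional bipartite system.
The first says that a compound source can be merged at any entanglement cost
above $\sup S(A|B)$ together with any classical rate above $\sup I(A;E)$. The
second gives a regularized formula for the distillation capacity of an
arbitrarily varying quantum source (AVQS), and identifies it with the capacity
of the compound source generated by the convex hull. We obtain both from one
explicit protocol whose decoder is built from a test and does not depend on the
source state. No earlier coding theorem or decoupling theorem is used.
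\end{abstract}

\section{Introduction}
State merging and entanglement distillation are basic tasks for two parties who
share a quantum source and are limited to local operations and classical
communication (LOCC). For a memoryless source in a known state, their one-way
rates were found in \cite{horodecki07} and \cite{devetak05}. Compound sources,
whose state is only known to lie in a set $\cX$, were studied in
\cite{bjelakovic13}. Boche and Jan\ss en \cite{boche14a,boche14b} added two
theorems for finite-dimensional systems. The optimal entanglement and classical
costs of one-way merging of a compound source can be approached together. For an
AVQS, whose state may change within $\cX$ from letter to letter, the one-way
distillation capacity is that of the compound source $\conv(\cX)$.

Their arguments start from the compound coding theorems of \cite{bjelakovic13},
which rest on decoupling and have to be extended to infinite sets with
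exponentially small error. For merging, spectrum estimation by Young frames is
added. For distillation, the further steps are Ahlswede's robustification and
elimination techniques \cite{ahlswede78,ahlswede86}, approximation by polytopes,
and continuity of the capacity formula.

Other routes to universal entanglement rates have appeared since. The
entanglement cost of merging is obtained for compound sources from a decoupling
theorem in \cite{colomer23}, for almost i.i.d. sources in \cite{datta26b}, and
for still larger classes by weak Schur sampling and post-selection in
\cite{bergh26}. Universal distillation at the coherent information is derived
from Schur--Weyl duality in \cite{rizzo26}. For the classical cost and for the
AVQS capacity formula, we know of no argument other than that of
\cite{boche14a,boche14b}.

In this work we prove both theorems from textbook facts. We first show that every
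test $0\le T\le\eins$ defines a protocol which merges \emph{all} states passing
$T$ with high probability, at a cost of about $\log\|\tr_A T\|$ ebits. The proof
takes a polar decomposition and one Haar average. Chebyshev's inequality then
supplies one test that is passed by all product states whose average letter has
conditional entropy below a given level. Infinite sets and varying letters thus
need no separate treatment. Shared randomness is removed, without loss of
fidelity, by Carath\'eodory's theorem. None of the tools named in the two
preceding paragraphs is needed. In particular, we neither use nor prove
exponential error bounds, which are not part of the two theorems in
\cite{boche14a}.

Several ideas are borrowed. Closest to our one-shot lemma is the work of Can and
Wilde \cite{can26}, who, following \cite{beigi16}, distill from a known state with
a Petz decoder, and who reduce the analysis to the Haar mean of a comparison
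operator. In their proof the test serves only the analysis. We build the decoder
from the test, as Hayashi and Nagaoka \cite{hayashi03} do for classical messages,
and keep its dilation, so that the source is merged as well. A state-independent
polar decoder also occurs in \cite{rizzo26}. Our tests are conditional versions of
the universal subspaces of \cite{jozsa98}. They combine sandwiched typical
projections \cite{bjelakovic03}, typicality relative to an invertible reference
state (cf. \cite{datta26a}), and thresholding of a sum of tests \cite{harrow17}.
Gentle measurement with randomized bins comes from universal compression
\cite{hayashi02,bennett06}, and the use of a random permutation against arbitrary
variation goes back to Ahlswede \cite{ahlswede86}.

\section{Notation and conventions}
Hilbert spaces are finite dimensional, $\cS(\hr)$ is the set of states on $\hr$,
logarithms have base two, and $[n]:=\{1,\dots,n\}$. We put
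$\hr_{AB}:=\hr_A\otimes\hr_B$ and $d:=\dim\hr_{AB}$. Subscripts indicate
marginals, and $\tr_A$ is the trace over all systems held by $A$. A unit vector
and its pure state get the same letter, and identity factors are often omitted.
We write $\|\cdot\|$ for the vector or operator norm, and $\{X\ge t\}$,
$\{X\le t\}$ for spectral projections of a Hermitian $X$. A \emph{test} is an
operator $T$ with $0\le T\le\eins$.

The fidelity with a pure state is $F(\omega,\psi):=\braket{\psi|\omega|\psi}$.
With the von Neumann entropy $S$, let $S(A|B,\rho):=S(\rho)-S(\rho_B)$. The mutual
information between $A$ and a system $E$ purifying $\rho$ is
\begin{align*}
 I(A;E,\rho)=S(\rho_A)+S(A|B,\rho)\ge0 .
\end{align*}

An \emph{instrument} is a finite family $\cT=\{\cT_j\}_{j=1}^J$ of completely
positive maps whose sum is a channel. An \emph{$A\to B$ LOCC channel with $J$
messages} has the form $\sum_{j=1}^J\cT_j\otimes\cR_j$, with an instrument $\cT$
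of $A$ and channels $\cR_j$ of $B$.

Besides Chebyshev's inequality, we use operator monotonicity of the square root,
monotonicity of fidelity and relative entropy under channels, and the following
two standard facts. A linear map on matrices that commutes with all unitary
conjugations has the form $X\mapsto\alpha X+\beta\tr(X)\eins$ (Schur). The mean of
a bounded random vector in $\bbR^N$ is a convex combination of at most $N+1$ of
its values (Carath\'eodory).

\section{Basic definitions}
We use the models of \cite{boche14a}. Let
$\cX=\{\rho_s\}_{s\in\bfS}\subset\cS(\hr_{AB})$ be nonempty. At blocklength $l$,
the \emph{compound source} $\cX$ emits one of the states $\rho_s^{\otimes l}$, and
the \emph{AVQS} $\cX$ emits one of the states
$\rho_{s^l}:=\rho_{s_1}\otimes\dots\otimes\rho_{s_l}$, $s^l\in\bfS^l$.

A \emph{merging} $\cM$ is an $A\to B$ LOCC channel acting on the source and on a
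shared maximally entangled state $\phi_0$. Its output consists of the registers of
a shared maximally entangled state $\phi_1$ and of a copy $\hr_{B'B}$ of the source
space, held by $B$. We identify this copy with the source space. For a
purification $\psi$ of the source state $\rho$, the \emph{merging fidelity} is
\begin{align}
 F_m(\rho,\cM)
 &:=F\big((\cM\otimes\id_E)(\phi_0\otimes\psi),\,\phi_1\otimes\psi\big)\nonumber\\
 &=\sum_i\big|\tr\big(\rho\bra{\phi_1}X_i\ket{\phi_0}\big)\big|^2,\label{kraus}
\end{align}
where the $X_i$ are Kraus operators of $\cM$.

Let $P$ be a projection with $\tr(\rho P)\ge1-\epsilon>0$, and put
$\rho':=P\rho P/\tr(\rho P)$. The pure states $\psi$ and $P\psi/\|P\psi\|$ differ
by at most $2\sqrt\epsilon$ in trace norm. Hence, for every test $T$ and merging
$\cM$,
\begin{align}
 \tr(\rho'T)&\ge\tr(\rho T)-\sqrt\epsilon,\label{gentle1}\\
 F_m(\rho,\cM)&\ge F_m(\rho',\cM)-2\sqrt\epsilon,\label{gentle2}
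\end{align}
where for (\ref{gentle2}) one exchanges first the input and then the target.

\begin{definition}
The \emph{entanglement cost} $R_q\in\bbR$ is \emph{achievable with classical rate}
$R_c$ for the compound source $\cX$ if there are mergings $\cM_l$ for
$\hr_{AB}^{\otimes l}$, with $D_l$ messages and ratio of Schmidt ranks
$k_l=\sr(\phi_0^l)/\sr(\phi_1^l)$, such that
\begin{enumerate}
 \item $\inf_{\rho\in\cX}F_m(\rho^{\otimes l},\cM_l)\to1$,
 \item $\limsup_l\frac1l\log k_l\le R_q$,
 \item $\limsup_l\frac1l\log D_l\le R_c$.
\end{enumerate}
\end{definition}

\begin{definition}
A \emph{distillation rate} $R\ge0$ is \emph{achievable} for the AVQS $\cX$ if there
are $A\to B$ LOCC channels $\cD_l$ with $D_l$ messages and maximally entangled
states $\phi_l$ such that
\begin{enumerate}
 \item $\inf_{s^l\in\bfS^l}F(\cD_l(\rho_{s^l}),\phi_l)\to1$,
 \item $\liminf_l\frac1l\log\sr(\phi_l)\ge R$,
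 \item $\limsup_l\frac1l\log D_l<\infty$.
\end{enumerate}
The supremum of these rates is $D^{AV}_\to(\cX)$. Admitting only the states
$\rho_s^{\otimes l}$ in the first condition defines the compound capacity
$D_\to(\cX)$.
\end{definition}

Maximally entangled states are taken to have full Schmidt rank on their registers.
This is no restriction, since each party can map its output into the support of
its marginal by a channel that fixes all states on that support.

\section{Quantum State Merging for Compound Sources}
This section proves the first theorem of \cite{boche14a}. The matching lower bounds
on the two costs are given in \cite{bjelakovic13} and are not needed here.

\begin{theorem}\label{th:merging}
Let $\cX\subset\cS(\hr_{AB})$ be nonempty and $\delta>0$. For the compound source
$\cX$, the entanglement cost $R_q$ is achievable with classical rate $R_c$, where
\begin{align*}
 R_q&=\sup_{\rho\in\cX}S(A|B,\rho)+\delta,\\
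 R_c&=\sup_{\rho\in\cX}I(A;E,\rho)+\delta.
\end{align*}
\end{theorem}

We need three lemmas, which also serve in the next section. For integers $b\ge1$
and $e$, a \emph{$(b,e)$-merging} is a merging with at most $2^b$ messages in which
$\phi_0$ consists of $\max\{e,0\}$ ebits and $\phi_1$ of $\max\{-e,0\}$ ebits. By
discarding ebits, it can be run as a $(b,e')$-merging for any integer $e'\ge e$
without lowering the fidelity.

\begin{lemma}[Merging from a test]\label{lem:oneshot}
Let $T$ be a test on $\hr_{AB}$, and let $b\ge1$ and $e$ be integers with
$\dim\hr_A\le2^{b-e}$. There is a random $(b,e)$-merging $\cM$ such that, for every
$\rho\in\cS(\hr_{AB})$,
\begin{align*}
 \bbE F_m(\rho,\cM)\ge1-4\sqrt{1-\tr(\rho T)+2^{-e}\|\tr_AT\|}.
\end{align*}
\end{lemma}

\begin{proof}
The case $e>0$ follows from the case $e=0$, applied to the state
$\phi_0\otimes\rho$ and the test $\phi_0\otimes T$. Indeed,
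$\|\tr_A(\phi_0\otimes T)\|=2^{-e}\|\tr_AT\|$, and $B$ can discard the merged copy
of $\phi_0$. So let $e\le0$, $L:=2^{-e}$ and $M:=2^b$. We may assume
$\dim\hr_A=N:=LM$: enlarge $\hr_A$, extend $T$ by zero, and let $B$ map back at the
end by a channel that fixes all states on the original space.

\emph{The protocol.} Choose a Haar random orthonormal basis
$\{u_{ji}\}_{j\in[M],i\in[L]}$ of $\hr_A$. Define $K_j:\hr_A\to\bbC^L$ and
$V_j:\hr_B\to\bbC^L\otimes\hr_{B'B}$ by
\begin{align*}
 K_j:=\sum_i\ket{i}\bra{u_{ji}},\quad
 V_jy:=\sum_i\ket{i}\otimes\sqrt T(u_{ji}\otimes y).
\end{align*}
The projections $\Pi_j:=K_j^*K_j$ sum to $\eins$, and
$G_j:=V_j^*V_j=\tr_A(\Pi_jT)$. Let $V_j=W_j\sqrt{G_j}$ be the polar decomposition.
Party $A$ measures with Kraus operators $K_j$ and sends $j$. Party $B$ applies the
partial isometry $W_j$, completed to a channel by preparing a fixed state on its
kernel.

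\emph{Its fidelity.} With $\phi_1=L^{-1/2}\sum_i\ket{ii}$, put
\begin{align*}
 C_j:=\bra{\phi_1}(K_j\otimes W_j),\qquad C:=M^{-1/2}\sum_jC_j .
\end{align*}
Since $\sum_jC_j^*C_j\le\eins$, the Cauchy--Schwarz inequality gives $\|C\|\le1$.
Together with (\ref{kraus}) it also gives, for a purification $\psi$ of $\rho$,
\begin{align}
 F_m(\rho,\cM)\ge|\braket{\psi|C|\psi}|^2\ge1-2\|\psi-C\psi\|.\label{fid}
\end{align}
By definition, $\bra{\phi_1}(K_j\otimes V_j)=L^{-1/2}\sqrt T\,\Pi_j$. Summing over
$j$ yields the key identity
\begin{align}
 C\sqrt G=\sqrt T,\quad\text{where}\quad G:=N\sum_j\Pi_j\otimes G_j.\label{key}
\end{align}
Thus $\eins-C=(\eins-\sqrt T)-C(\eins-\sqrt G)$, and
\begin{align}
 \|\psi-C\psi\|\le\|(\eins-\sqrt T)\psi\|+\|(\eins-\sqrt G)\psi\|.\label{split}
\end{align}
Moreover, (\ref{key}) implies $T=\sqrt G\,C^*C\sqrt G\le G$, so that
$T\le\sqrt T\le\sqrt G$. Therefore
\begin{align}
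 (\eins-\sqrt T)^2\le\eins-T,\quad(\eins-\sqrt G)^2\le\eins-2T+G.\label{squares}
\end{align}

\emph{The average.} We have $\bbE G=(\Gamma\otimes\id)(T)$ with
$\Gamma(X):=N\,\bbE\sum_j\tr(\Pi_jX)\Pi_j$. By unitary invariance,
$\Gamma(X)=\alpha X+\beta\tr(X)\eins$. Evaluating $\Gamma(\eins)$, and the trace of
$\Gamma$ as a linear map, we find
\begin{align*}
 \alpha+\beta N=NL,\qquad\alpha N^2+\beta N=N^2 .
\end{align*}
Hence $\alpha=(N^2-NL)/(N^2-1)\in[0,1]$ and $\beta\le L$, which gives
$\bbE G\le T+L\|\tr_AT\|\eins$. By (\ref{squares}), each term on the right of
(\ref{split}) now has mean square at most $1-\tr(\rho T)+L\|\tr_AT\|$. Taking
expectations in (\ref{fid}) proves the claim.
\end{proof}

\begin{lemma}[Universal tests]\label{lem:test}
Let $\eta>0$. For all large $l$, depending only on $\eta$ and the dimensions, there
are projections $T(r)$ on $\hr_{AB}^{\otimes l}$, nondecreasing in $r\in\bbR$, with
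$\|\tr_AT(r)\|\le2^r$ and the following property. If
$\rho_1,\dots,\rho_l\in\cS(\hr_{AB})$ have average $\bar\rho$ and
$r\ge l(S(A|B,\bar\rho)+\eta)$, then
\begin{align*}
 \tr\big((\rho_1\otimes\dots\otimes\rho_l)\,T(r)\big)\ge1-\eta .
\end{align*}
\end{lemma}

\begin{proof}
Let $\gamma:=\eta/6$. For an invertible state $\sigma$, let $O_\sigma$ be the open
set of states $\tau$ for which the three numbers
\begin{gather*}
 \tr((\tau-\sigma)\log\sigma),\qquad\tr((\tau_B-\sigma_B)\log\sigma_B),\\
 S(A|B,\tau)-S(A|B,\sigma)
\end{gather*}
have modulus less than $\gamma$. Every $\tau$ lies in $O_\sigma$ for
$\sigma=(1-t)\tau+t\eins/d$ with small $t>0$, because the first two moduli are at
most $2t\log(d/t)$ and entropy is continuous. By compactness, there is a finite set
$\Sigma$, independent of $l$, such that the $O_\sigma$ with $\sigma\in\Sigma$ cover
$\cS(\hr_{AB})$. For $\sigma\in\Sigma$ put
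\begin{align*}
 P_\sigma&:=\{\sigma^{\otimes l}\ge2^{-l(S(\sigma)+2\gamma)}\},\\
 Q_\sigma&:=\eins\otimes\{\sigma_B^{\otimes l}\le2^{-l(S(\sigma_B)-2\gamma)}\},\\
 c_\sigma&:=2^{l(S(A|B,\sigma)+4\gamma)}.
\end{align*}
From $P_\sigma\le2^{l(S(\sigma)+2\gamma)}\sigma^{\otimes l}$ we get
$\tr_A(Q_\sigma P_\sigma Q_\sigma)\le c_\sigma\eins$. Define
\begin{align*}
 \Omega:=\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}
 \frac{Q_\sigma P_\sigma Q_\sigma}{c_\sigma},\qquad T(r):=\{\Omega\ge2^{-r}\}.
\end{align*}
Then $\tr_AT(r)\le2^r\tr_A\Omega\le2^r\eins$.

Let $\psi$ purify $\rho_1\otimes\dots\otimes\rho_l$, and choose $\sigma\in\Sigma$
with $\bar\rho\in O_\sigma$. In this state, the observable
$-\frac1l\log\sigma^{\otimes l}$ is an average of $l$ independent bounded variables.
Its mean $-\tr(\bar\rho\log\sigma)$ is within $\gamma$ of $S(\sigma)$. The same
holds for the $B$-marginals. By Chebyshev's inequality, $\|\psi-P_\sigma\psi\|$ and
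$\|\psi-Q_\sigma\psi\|$ are at most $v/(\gamma\sqrt l)$, where $v$ bounds
$\|\log\sigma\|$ and $\|\log\sigma_B\|$ on $\Sigma$. For $T^\perp:=\eins-T(r)$ and
$r$ as in the statement,
\begin{align*}
 \|T^\perp Q_\sigma P_\sigma\|^2
 &\le|\Sigma|\,c_\sigma\|T^\perp\Omega T^\perp\|\\
 &\le|\Sigma|\,c_\sigma2^{-r}\le|\Sigma|\,2^{-l\gamma}.
\end{align*}
Consequently,
\begin{align*}
 \|T^\perp\psi\|
 &\le\|\psi-Q_\sigma P_\sigma\psi\|+\|T^\perp Q_\sigma P_\sigma\|\\
 &\le2v/(\gamma\sqrt l)+(|\Sigma|\,2^{-l\gamma})^{1/2},
\end{align*}
which is at most $\sqrt\eta$ for large $l$.
\end{proof}

\begin{lemma}[Removing shared randomness]\label{lem:cara}
Let $\cM$ be a random $A\to B$ LOCC channel between fixed spaces, with at most $D$
messages. Let $f$ be an affine map from channels to a real vector space of
dimension at most $N$. Then $\bbE f(\cM)=f(\cM')$ for some $A\to B$ LOCC channel
$\cM'$ with at most $(N+1)D$ messages.
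\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, $\bbE f(\cM)=\sum_{i=0}^Np_if(\cM_i)$ for some
realizations $\cM_i$ and probabilities $p_i$. Let $A$ draw $i$ according to $p$ and
send it along with the message of $\cM_i$.
\end{proof}

It remains to adapt the protocol to $S(\rho_A)$. The sender estimates this entropy.
When it is large, the bound on $I(A;E,\rho)$ forces $S(A|B,\rho)$ to be small, and
the sender can lower $e$ so as to keep $b$ fixed.

\begin{proof}[Proof of Theorem \ref{th:merging}]
Fix $0<\eta\le\min\{\delta,1\}/4$, let $l$ be large, and put
\begin{align*}
 e:=\lceil lR_q\rceil,\qquad b:=\lceil lR_c\rceil,\qquad w:=\lfloor l\delta/2\rfloor .
\end{align*}
Take $T(r)$ from Lemma \ref{lem:test}. The same lemma with one-dimensional $\hr_B$
gives nondecreasing projections $\Lambda(r)$ on $\hr_A^{\otimes l}$ of rank at most
$2^r$. They vanish for $r<0$, and we may reset $\Lambda(r):=\eins$ for
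$r\ge l\log\dim\hr_A$. For every state $\rho$, with $h:=lS(\rho_A)$,
\begin{align}
 \tr(\rho_A^{\otimes l}\Lambda(r))\
 \begin{cases}\ge1-\eta&\text{if }r\ge h+l\eta,\\
 \le\eta&\text{if }r\le h-l\eta.\end{cases}\label{window}
\end{align}
The first line is Lemma \ref{lem:test}. In the second, the eigenvalues of
$\rho_A^{\otimes l}$ up to $2^{-h+l\eta/2}$ contribute at most $2^{-l\eta/2}$ by the
rank bound. The others have total weight $O(1/(l\eta^2))$ by Chebyshev's
inequality. This is uniform in $\rho$, since $\tr(\rho_A\log^2\rho_A)$ is bounded.

\emph{The protocol.} Choose $x\in[w]$ uniformly at random. Party $A$ measures the
projections
\begin{align*}
 \Delta_r:=\Lambda(r)-\Lambda(r-w)\qquad(r\in x+w\bbZ)
\end{align*}
and sends $r$. These sum to $\eins$, and at most $2+(l/w)\log d$ of them are
nonzero. Put $e_r:=\min\{e,b-r\}$. The range of $\Delta_r$ has dimension at most
$2^r\le2^{b-e_r}$, so Lemma \ref{lem:oneshot} provides a random $(b,e_r)$-merging
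for this sender space and the test
\begin{align*}
 T_r:=\Delta_r\,T(e_r-l\eta)\,\Delta_r .
\end{align*}
The parties run it as a $(b,e)$-merging. Call the whole random protocol $\cM$.
Since $\Delta_r$ acts on $A$ alone, $\tr_AT_r\le\tr_AT(e_r-l\eta)$, and so
$2^{-e_r}\|\tr_AT_r\|\le2^{-l\eta}$.

\emph{Its fidelity.} Let $\rho\in\cX$. The grid $x+w\bbZ$ meets
$[h-l\eta,h+l\eta]$ with probability at most $(2l\eta+1)/w\le5\eta/\delta$. Suppose
it does not, and let $r$ be the first grid point above $h$. Then
$\tr(\rho^{\otimes l}\Delta_r)\ge1-2\eta$ by (\ref{window}). From
$r\le h+l\delta/2$ and the definitions of $e$ and $b$,
\begin{align*}
 e_r\ge l(S(A|B,\rho)+\delta/2)\ge l(S(A|B,\rho)+2\eta).
\end{align*}
Hence $\rho^{\otimes l}$ passes $T(e_r-l\eta)$ with probability at least $1-\eta$.
Let $\rho'$ be the normalization of $\Delta_r\rho^{\otimes l}\Delta_r$. On this
input the outcome $r$ is certain, and $\tr(\rho'T_r)\ge1-\eta-\sqrt{2\eta}$ by
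(\ref{gentle1}). Apply Lemma \ref{lem:oneshot} to $\rho'$, return to
$\rho^{\otimes l}$ by (\ref{gentle2}), and average over $x$. This gives
\begin{align}
 \bbE F_m(\rho^{\otimes l},\cM)\ge1&-5\eta/\delta-2\sqrt{2\eta}\nonumber\\
 &-4\big(\eta+\sqrt{2\eta}+2^{-l\eta}\big)^{1/2}\label{final}
\end{align}
for all $\rho\in\cX$.

By (\ref{kraus}), the function $\rho\mapsto F_m(\rho^{\otimes l},\cM)$ is a
polynomial of degree at most $2l$ in the $d^2$ real coordinates of $\rho$. It
depends affinely on $\cM$ and lies in a space of dimension at most $(2l+1)^{d^2}$.
Lemma \ref{lem:cara} therefore gives a single merging that obeys (\ref{final}) for
all $\rho\in\cX$, with $k_l=2^e$ and $\log D_l\le b+O(\log l)$. These costs do not
depend on $\eta$. Letting $\eta\to0$ sufficiently slowly with $l$ completes the
proof.
\end{proof}

\begin{remark}
The random shift matters. Let $\hr_B$ be one-dimensional, and let $A$ begin with a
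projective measurement that commutes with $\rho^{\otimes l}$ and has outcome
probabilities $p_i$. Comparing $E$-marginals in each branch gives
$F_m\le\sum_ip_i^2$, whatever follows. In \cite{boche14a}, Young frames are grouped
along a fixed entropy grid. The first cell has probability one for pure $\rho$ and,
for large $l$, probability near zero for maximally mixed $\rho$. For some state in
between it has probability $1/2$, and there $F_m\le1/2$. For general $\cX$, that
protocol thus needs a modification such as the one above. The statement of the
theorem is unaffected.
\end{remark}

\section{One-way Entanglement Distillation for AVQS}
We turn to the second theorem of \cite{boche14a}. For an instrument
$\cT=\{\cT_j\}_{j=1}^J$ of $A$, define the $A\to B$ LOCC channel
\begin{align*}
 \hat\cT(\xi):=\sum_j(\cT_j\otimes\id)(\xi)\otimes\ket{j}\bra{j},
\end{align*}
whose last register $Y$ belongs to $B$, and put
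\begin{align*}
 D^{(1)}(\xi,\cT):=-S(A|BY,\hat\cT(\xi)).
\end{align*}
Since $Y$ is classical, this is the coherent information of the post-measurement
states, averaged over the outcomes, as in \cite{boche14a}. For fixed $\cT$, it is a
uniformly continuous function of the state $\xi$.

\begin{theorem}\label{th:dist}
For every nonempty $\cX\subset\cS(\hr_{AB})$,
\begin{align*}
 D^{AV}_\to(\cX)=D_\to(\conv(\cX))=\lim_{k\to\infty}\frac{a_k}{k},
\end{align*}
where
\begin{align*}
 a_k:=\sup_{\cT}\ \inf_{\tau\in\conv(\cX)}D^{(1)}(\tau^{\otimes k},\cT)
\end{align*}
and $\cT$ ranges over the instruments on $\hr_A^{\otimes k}$.
\end{theorem}

The optimization over $\cT$ is written as a maximum in \cite{boche14a}. We read it
as a supremum; attainment is addressed neither there nor here. The existence of the
limit will come out of the proof. Lemma \ref{lem:test} already allows varying
letters, so the only new step is to form blocks of $k$ letters whose average is
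close to some $\tau^{\otimes k}$.

\begin{proof}[Proof of Theorem \ref{th:dist}]
It suffices to show
\begin{align}
 \sup_k\frac{a_k}k&\le D^{AV}_\to(\cX)\nonumber\\
 &\le D_\to(\conv(\cX))\le\liminf_{l\to\infty}\frac{a_l}l.\label{chain}
\end{align}

\emph{Achievability.} Fix $k$ and an instrument $\cT$ with $J$ outcomes and output
space $\cK$. Let $a:=\inf_{\tau\in\conv(\cX)}D^{(1)}(\tau^{\otimes k},\cT)$. As rate
zero is achievable, we may assume $a>0$. Fix $0<\eta<a/3$, let $l$ be large, and put
$n:=\lfloor l/k\rfloor$.

The parties apply the same uniformly random permutation to their $l$ systems, form
$n$ blocks of length $k$, and discard the rest. For each permutation, $\rho_{s^l}$
becomes a product $\xi_1\otimes\dots\otimes\xi_n$ of block states. Put
\begin{align*}
 \bar\xi:=\frac1n\sum_{i=1}^n\xi_i,\qquad
 \tau:=\frac1l\sum_{t=1}^l\rho_{s_t}\in\conv(\cX),
\end{align*}
and $Z_i:=\xi_i-\tau^{\otimes k}$, so that $|\tr(Z_iZ_j)|\le2$. For $i\ne j$, the
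$2k$ positions in blocks $i$ and $j$ are a sample from $[l]$ without replacement.
With replacement, $Z_i$ and $Z_j$ would be independent with mean zero. The two
sampling laws differ in total variation by the probability of a repetition, which
is at most $2k^2/l$ (cf. \cite{diaconis80}). Hence
\begin{align*}
 \bbE\tr\big((\bar\xi-\tau^{\otimes k})^2\big)
 =\frac1{n^2}\sum_{i,j}\bbE\tr(Z_iZ_j)\le\frac2n+\frac{8k^2}l .
\end{align*}
By Chebyshev's inequality and uniform continuity, for large $l$ and every $s^l$,
the event
\begin{align}
 D^{(1)}(\bar\xi,\cT)\ge a-\eta\label{good}
\end{align}
has probability at least $1-\eta$.

Next the parties apply $\hat\cT$ to each block. The result is a product of $n$
states with average $\hat\cT(\bar\xi)$. Take $T:=T(-n(a-2\eta))$ from Lemma
\ref{lem:test}, for blocklength $n$ and the output spaces of $\hat\cT$. Whenever
(\ref{good}) holds, the product state passes $T$ with probability at least
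$1-\eta$. The parties run the merging of Lemma \ref{lem:oneshot} for $T$, with
\begin{align*}
 e:=-\lfloor n(a-3\eta)\rfloor,\qquad b:=1+\lceil n\log\dim\cK\rceil,
\end{align*}
and discard the merged systems. No entanglement is consumed, because $e\le0$.
Moreover, $2^{-e}\|\tr_AT\|\le2^{-n\eta}$. If $\phi$ denotes $-e$ ebits, the
resulting random channel $\cD$ satisfies
\begin{align*}
 \bbE F(\cD(\rho_{s^l}),\phi)\ge1-\eta-4\sqrt{\eta+2^{-n\eta}}
\end{align*}
for all $s^l\in\bfS^l$.

This fidelity equals $\tr(\rho_{s^l}\cD^*(\phi))$, where $\cD^*$ is the adjoint map,
and the Hermitian operator $\cD^*(\phi)$ lies in a real space of dimension $d^{2l}$.
By Lemma \ref{lem:cara}, a single $A\to B$ LOCC channel with at most
$(d^{2l}+1)J^n2^b$ messages obeys the same bound. Its classical rate is bounded
independently of $\eta$ and $l$. Letting $\eta\to0$ sufficiently slowly shows that
$a/k$ is achievable. This is the first inequality in (\ref{chain}).

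\emph{Converse.} For $\tau\in\conv(\cX)$, the state $\tau^{\otimes l}$ is a convex
combination of states $\rho_{s^l}$. Since $F$ is linear in its first argument, the
second inequality in (\ref{chain}) follows.

For the third, let $\cD_l=\sum_j\cT_j\otimes\cR_j$ have fidelity at least
$1-\epsilon_l$ on all these $\tau^{\otimes l}$, with a target $\phi_l$ of Schmidt
rank $L$. The output $\omega:=\cD_l(\tau^{\otimes l})$ arises from
$\hat\cT(\tau^{\otimes l})$ by a channel on $BY$. The test $\phi_l$ accepts $\omega$
with probability at least $1-\epsilon_l$, and $L^{-1}\eins\otimes\omega_B$ with
probability $L^{-2}$. Monotonicity of the relative entropy $D(\cdot\|\cdot)$, first
under that channel and then under this test, gives
\begin{align*}
 D^{(1)}(\tau^{\otimes l},\cT)
 &\ge-S(A|B,\omega)\\
 &=D(\omega\,\|\,L^{-1}\eins\otimes\omega_B)-\log L\\
 &\ge(1-\epsilon_l)\log L^2-1-\log L .
\end{align*}
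Thus $a_l\ge(1-2\epsilon_l)\log L-1$. Dividing by $l$ shows that every rate
achievable for the compound source $\conv(\cX)$ is at most $\liminf_la_l/l$.
\end{proof}

\end{document}
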